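# Screening for spatially variable genes can create spatial domains from pure noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial transcriptomics (ST) pipelines rank genes by a spatial score, keep the top of the list, and cluster the spots on principal components. We ask when this produces spatial domains from pure noise, and find the exact threshold. We first show that after *any* gene-by-gene screening, principal component analysis (PCA) behaves as in a spiked covariance model. With $n$ spots and $p$ genes, this holds for polynomial $p$ under finitely many moments, and for $\log p\le n^\zeta$, $\zeta<1$, under sub-Gaussian noise. We then compute the spikes for the local-mean score that drives the MM-test of Wang et al. (2026). With wide neighborhoods, the spikes do not depend on the noise law, and the spurious patterns are set by the shape of the tissue. With neighborhoods of $n^\beta$ spots and Gaussian noise, the transition occurs at $\log p\asymp n^{1-\beta}$, with an explicit constant. On a two-dimensional periodic grid, a short enough gene list always avoids it. In three dimensions, beyond a critical constant, no list of length proportional to $n$ does. Holding the false discovery proportion at $q_0$ multiplies the spurious signal by $q_0$.

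## 1 Introduction

ST experiments measure thousands of genes at known tissue locations, usually in order to divide the tissue into domains. A standard analysis selects spatially variable genes (SVGs) and then clusters the spots on those genes. In the MM-test pipeline of Wang et al. (2026), the coordinates enter the first step only. Since the clustering never sees them, contiguous clusters look like independent evidence of tissue structure. We ask whether that reading is justified: **if every gene is noise, when does the pipeline still return spatial domains?**

An answer has to cope with several features of the problem.

- The score may be the output of an iterative algorithm that depends on all entries of a gene.
- The data are counts with gene-specific distributions.
- When $p$ is much larger than $n$, the kept genes come from a far tail of the noise law.
- The tissue may be two- or three-dimensional.
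- The list may have a fixed length or be cut to control the false discovery rate (FDR).

In computational biology, the bias caused by selecting genes is well known for classification (Ambroise and McLachlan, 2002). Balanov et al. (2025) prove that picking cryo-EM particles by template matching makes class averages of noise resemble the templates. Work on SVG scores concentrates on their calibration and power (Zhu et al., 2021; Su et al., 2026), while spatial smoothness of the clusters is used as a measure of quality (Shang and Zhou, 2022). We know of no analysis of the smoothness that SVG screening itself creates.

In statistics, Jin et al. (2017) bound the noise matrix left by non-spatial screening. The closest sharp results extend the phase transition of Baik et al. (2005) and Paul (2007) to Gaussian vectors weighted through finitely many projections (Lu and Li, 2020; Kovačević et al., 2025). Manikantan and Bhattacharjee (2026) locate the outliers created by keeping the best of several Gaussian vectors. Péché (2026) studies the limiting spectrum and possible outliers under data-dependent weights. For general dependent vectors, weak concentration of quadratic forms determines the bulk of the spectrum (Bai and Zhou, 2008). Results on extreme eigenvalues assume much stronger concentration (Chafaï and Tikhomirov, 2018; Wang, Wu and Fan, 2024; Fan et al., 2026), which screening can destroy.

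We prove the phase transition assuming only that quadratic forms concentrate at scale $n^{1-\delta}$. This property survives every gene-by-gene screening rule, which gives Theorem 1. Theorems 2 and 3 locate the transition for the local-mean score, with wide and with narrow neighborhoods. Theorem 4 treats lists with a small false discovery proportion. Section 5 evaluates the formulas, and the proofs are in the Appendix.

## 2 Pipeline description and motivation

The MM-test compares the mean of a gene over the $r=n^\beta$ nearest neighbors of each spot with its overall mean. The default is $\beta=0.9$. For the sample sizes $n=900$, $2{,}687$ and $11{,}061$ in Wang et al. (2026), a neighborhood covers 51%, 45% and 39% of the tissue. We therefore study both $r\asymp n$ and $r\ll n$. Their real-data benchmark keeps the top 2,000 genes, while their simulations and brain analysis cut the list at FDR level 0.05.

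Wide neighborhoods respond to only a few smooth patterns, such as a left-to-right trend. The noise genes that score highest are those that happen to contain these patterns. The signs vary from gene to gene and cancel in an average, but they add up in a covariance matrix. The issue is whether this excess variance is large enough for PCA to detect.

## 3 Model setup and the post-screening covariance

### 3.1 Model setup

The $p$ genes are independent and identically distributed. Each gene has its own randomly drawn distribution. Given that distribution, its values $x=(x_1,\dots,x_n)^\top$ are independent draws from it, so there are no domains.

Let $\xi$ be $x$ standardized by its true mean and variance. Let $y=(x-\bar x\mathbf 1)/\hat\sigma$, where $\hat\sigma^2=n^{-1}\sum_i(x_i-\bar x)^2$, and set $y=0$ if $\hat\sigma=0$. Write $\Pi=I-\mathbf 1\mathbf 1^\top/n$.

A *score* is any measurable function of a single gene. It may depend on $n$ and on the spot coordinates, which are non-random. We keep the $s<p$ genes with the highest scores, breaking ties at random, and form
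$$\hat\Sigma=\frac1s\sum_{j\text{ kept}}y_jy_j^\top .$$
Its eigenvalues are $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$. Its unit eigenvectors $\hat u_k\in\mathbb R^n$ are the principal components on which the spots are clustered.

### 3.2 The MM-test statistic and the local-mean score

Let $\mathfrak N(i)$ be the neighborhood of spot $i$, of size $r$, and let $\hat\mu_i$ be the mean of $x$ over it. Put
$$L_{il}=\frac{1\{l\in\mathfrak N(i)\}}r-\frac1n,\qquad A=L^\top L,\qquad Q=y^\top Ay=\hat\sigma^{-2}\sum_i(\hat\mu_i-\bar x)^2 .$$
We call $Q$ the *local-mean score*. We have $A\mathbf 1=0$ and $m:=\operatorname{tr}A=n/r-1$. Let $a_1\ge\dots\ge a_{n-1}$ be the eigenvalues of $A$ on $\mathbf 1^\perp$, with orthonormal eigenvectors $\psi_k$.

The MM-test uses a smooth variance function $V$ and the quasi-density
$$f(x;\mu)=\exp\int_x^\mu\frac{x-t}{V(t;\hat\phi)}\,dt .$$
Unless it is truncated at its lower limit, the working dispersion $\hat\phi$ solves
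$$V(\bar x;\hat\phi)=\hat\sigma^2\,(1-\sqrt r\,Q/n).$$
The test performs $T$ updates
$$w_{ki}=\frac{\alpha_kf(x_i;\mu_k)}{\sum_l\alpha_lf(x_i;\mu_l)},\qquad \alpha_k\leftarrow\frac1n\sum_iw_{ki},\qquad \mu_k\leftarrow\frac{\sum_iw_{ki}x_i}{\sum_iw_{ki}},$$
and reports $\mathrm{MM}=2\sum_i\log\{\sum_k\alpha_kf(x_i;\mu_k)/f(x_i;\bar x)\}$.

**Proposition 1.** *Start from $\mu_k=\bar x+h\hat\sigma c_k$, where $\alpha_k>0$, $\sum\alpha_kc_k=0$ and $\sum\alpha_kc_k^2=1$. Fix $T$ and a gene for which $\hat\phi$ is not truncated. As $h\to0$,*
$$\mathrm{MM}=nh^2g^{2T+1}(g-1)+O(h^3),\qquad g=(1-\sqrt r\,Q/n)^{-1}.$$

Started near the homogeneous fit, the MM-test therefore ranks genes by $Q$. Theorem 1 covers the MM statistic with any starting values. Theorems 2–4 are stated for $Q$.

### 3.3 Post-screening covariance

Convert each score to a uniform variable $U$ by the randomized probability integral transform, with small $U$ for high scores. Let $\hat\rho$ be the $(s+1)$th smallest $U$. Given $\hat\rho=\rho$, the kept genes are independent draws from the law of a gene given $U<\rho$. Define
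$$\Sigma=\mathbb E[yy^\top\mid U<\rho]\big|_{\rho=\hat\rho},$$
with eigenvalues $\theta_1\ge\theta_2\ge\cdots$.

We measure the spatial coherence of the first component by
$$\mathcal C=\hat u_1^\top A\hat u_1 .$$
This is the mean square of its local means divided by its own mean square.

## 4 Theoretical properties

Limits are taken as $n\to\infty$, in probability for random quantities. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the trace norm.

**Condition 1.** $n/s\to\gamma\in(0,\infty)$, and one of the following holds uniformly over the gene-specific distributions.

- (a) $p\le n^{c}$ and $\mathbb E|\xi_1|^q\le C$, for some $q>4(c+1)$.
- (b) $\log p\le n^\zeta$ for some $\zeta<1$, and $\xi_1$ has bounded sub-Gaussian norm.

**Condition 2 (wide neighborhoods).** $m$ is bounded, $a_k\to\bar a_k$ for each $k$, $\bar a_1>0$, and $s/p\to\rho\in(0,1)$.

**Condition 3 (narrow neighborhoods).** The noise is Gaussian, $m\to\infty$, and $m\le n^\zeta$ for some $\zeta<1$. Also $a_1\to\bar a_1\in(0,\infty)$, and $m^{-1}\sum_ka_k\delta_{a_k}$ converges weakly to a law $\nu\ne\delta_0$. Finally, $p/s\to\infty$ and $m^{-1}\log(p/s)\to\kappa\in[0,\infty)$.

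Put $\theta_c=1+\sqrt\gamma$. For $\theta>\theta_c$, define
$$\Lambda(\theta)=\theta+\frac{\gamma\theta}{\theta-1},\qquad \omega(\theta)=\frac{\theta\Lambda'(\theta)}{\Lambda(\theta)}=\frac{1-\gamma/(\theta-1)^2}{1+\gamma/(\theta-1)},$$
with $\omega(\infty)=1$. For $\theta\le\theta_c$, set $\Lambda(\theta)=\theta_c^2$ and $\omega(\theta)=0$.

A *low-trace matrix* is a non-random $M$ with $0\preceq M\preceq I$ and $\operatorname{tr}M\le n^{1-\delta}$ for some fixed $\delta>0$.

**Theorem 1.** *Assume Condition 1, and let the score be arbitrary.*

*(a) For each fixed $k$, $\hat\lambda_k/\Lambda(\theta_k)\to1$.*

*(b) If $\theta_1\le\theta_c+o_P(1)$, then $\hat u_k^\top M\hat u_k\to0$ for each fixed $k$ and each low-trace $M$.*

*(c) Suppose $\theta_1\to\theta\in(\theta_c,\infty]$. Fix $\eta\in(0,1)$ with $(1-\eta)\theta>1$, and let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $(1-\eta)\theta_1$. Then, for each low-trace $M$,*
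$$\|P\hat u_1\|^2\to\omega(\theta),\qquad \|M^{1/2}(I-P)\hat u_1\|\to0 .$$

In these limits, a screening rule matters only through $\Sigma$. Below $\theta_c$, the leading components are asymptotically orthogonal to all functions that are constant on the cells of a given partition into $n^{1-\delta}$ patches. Above $\theta_c$, a fraction $\omega(\theta)$ of the first component lies in directions chosen by the rule.

The earlier theorems for dependent vectors do not give this result. Take Gaussian noise, $\log p\asymp n^\zeta$ with $\zeta>1/2$, and the score $\max_i|y_i|$. The first entry of a kept gene then has square at least of order $n^\zeta$ with probability at least $1/n$. Fan et al. (2026) require this probability to be smaller than every power of $n$, and Chafaï and Tikhomirov (2018) require it to be $O(n^{-2\zeta})$.

**Corollary 1.** *Under Condition 1, if the score is invariant under permutations of the spots, then $\hat\lambda_1\to(1+\sqrt\gamma)^2$ and the conclusion of Theorem 1(b) holds.*

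Indeed, a kept $y$ then has exchangeable entries that sum to zero, so $\Sigma\preceq\frac n{n-1}\Pi$. Screening by variance or by multimodality thus creates nothing in this model. The artefact requires spatial information.

We next compute $\Sigma$ for the local-mean score. Let $Z_1,Z_2,\dots$ be independent standard normal variables. Let $1+e_\ell(\rho)$ be the mean of $\chi^2_\ell/\ell$ over its upper tail of probability $\rho$.

**Theorem 2.** *Assume Conditions 1 and 2, and screen by $Q$. Let $Q_\infty=\sum_k\bar a_kZ_k^2$, choose $t$ with $\mathbb P(Q_\infty>t)=\rho$, and put*
$$\vartheta_k=\mathbb E[Z_k^2\mid Q_\infty>t],\qquad \Delta_\rho=\sum_k(\vartheta_k-1)\psi_k\psi_k^\top .$$
*Then*
$$\|\Sigma-\Pi-\Delta_\rho\|\to0,\qquad \hat\lambda_k\to\Lambda(\vartheta_k),\qquad \mathcal C\to\bar a_1\,\omega(\vartheta_1).$$
*If $\bar a_1$ has multiplicity $\ell$, then*
$$\frac{\ell\bar a_1}{\sum_k\bar a_k}\,e_\ell(\rho)\le\vartheta_1-1\le e_1(\rho).\tag{1}$$

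Noise therefore yields a spatially coherent first component exactly when $\vartheta_1>1+\sqrt\gamma$, whatever its distribution. By (1), $\vartheta_1\to\infty$ as $\rho\to0$, so that $\omega(\vartheta_1)\to1$ for fixed $\gamma$.

**Corollary 2.** *In Theorem 2, suppose $\bar a_1>\bar a_2$, and write $\omega=\omega(\vartheta_1)$. Then $\langle\hat u_1,\psi_1\rangle^2\to\omega$. If $\hat u_1'$ comes from an independent noise experiment on the same spots, then $|\langle\hat u_1,\hat u_1'\rangle|\to\omega$. For each $\eta>0$, the Hamming distance between the sign partitions of $\hat u_1$ and $\psi_1$, up to relabeling and divided by $n$, is at most*
$$n^{-1}\#\{i:|\psi_{1i}|\le\eta/\sqrt n\}+2(1-\sqrt\omega)/\eta^2+o_P(1).$$

The spurious domains are thus reproducible, because they follow a vector that depends only on the coordinates.

For narrow neighborhoods, define
$$\mathcal E(u)=\frac12\int\Big\{\frac{ua}{1-ua}+\log(1-ua)\Big\}\frac{\nu(da)}a,\qquad 0\le u<1/\bar a_1,$$
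where the integrand is zero at $a=0$. This function increases continuously and strictly from $0$ to a limit $\kappa_c\in(0,\infty]$.

**Theorem 3.** *Assume Conditions 1 and 3, and screen by $Q$. Then $\theta_1\to\theta$ and $\mathcal C\to\bar a_1\omega(\theta)$, where*
$$\theta=\begin{cases}\{1-\bar a_1\mathcal E^{-1}(\kappa)\}^{-1},&\kappa<\kappa_c,\\ \infty,&\kappa\ge\kappa_c.\end{cases}$$
*In particular, the limit of $\mathcal C$ is positive if and only if*
$$\kappa>\mathcal E\Big(\frac{\sqrt\gamma}{\bar a_1(1+\sqrt\gamma)}\Big).$$

For $r=n^\beta$, the transition occurs at $\log p\asymp n^{1-\beta}$. Its form depends on the dimension of the tissue.

**Corollary 3.** *Let the spots form the periodic grid $(\mathbb Z/N\mathbb Z)^d$, and let the neighborhoods be Euclidean balls with $r\asymp n^\beta$ spots, $0<\beta<1$. Let $B$ be the unit ball and $b(z)=|B|^{-1}\int_B\cos(z\cdot x)\,dx$. The assumptions on $A$ in Condition 3 hold with $\bar a_1=1$, and*
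$$\mathcal E(u)=\frac{|B|}{2(2\pi)^d}\int_{\mathbb R^d}\Big\{\frac{ub^2}{1-ub^2}+\log(1-ub^2)\Big\}\,dz .$$
*Moreover, $\kappa_c=\infty$ for $d\le2$, and $\kappa_c<\infty$ for $d\ge3$.*

In two dimensions, for every $\kappa$, a small enough ratio $s/n$ gives $\mathcal C\to0$. In three dimensions, once $\kappa\ge\kappa_c$, every fixed ratio $s/n$ gives $\mathcal C\to1$. The first component is then asymptotically equal to its own local mean. The mechanism is the condensation that occurs in the spherical model of Berlin and Kac (1952).

Finally, we add true domains. Let $\mathcal U\subset\mathbf 1^\perp$ be the span of the domain contrasts, a non-random space of bounded dimension. Each gene is now relevant with probability $\rho_1$, in which case $\xi$ is replaced by $\xi+\mu$. Here $\mu\in\mathcal U$ is independent of $\xi$, $\|\mu\|^2\le\sqrt n$, and $\|L\mu\|\to\infty$. Let $R$ project onto the orthogonal complement of $\mathcal U$ in $\mathbf 1^\perp$.

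**Theorem 4.** *In this model, assume Conditions 1 and 2 with $\rho=\rho_1/(1-q_0)$, where $0<q_0<1$, and screen by $Q$. The false discovery proportion of the list tends to $q_0$. Theorem 1 holds for the residuals $Ry_j$, with*
$$\theta_1=1+q_0\|R\Delta_{\rho_0}R\|+o_P(1),\qquad \rho_0=\frac{q_0\rho}{1-\rho_1}.$$

After the true domains are removed, the threshold for a further, spurious component is therefore $q_0\|R\Delta_{\rho_0}R\|=\sqrt\gamma$. The norm lies between $(\vartheta_1-1)\|R\psi_1\|^2$ and $\vartheta_1-1$, with $\vartheta_1$ computed at $\rho_0$. A small $q_0$ is a strong safeguard. However, if $\|R\psi_1\|$ stays away from zero, any fixed $q_0$ fails once relevant genes are rare enough.

## 5 Numerical illustration

We evaluate the limiting formulas; no simulations were run. Take $n=900$ and the three values of $p$ simulated by Wang et al. (2026), with their benchmark list length $s=2{,}000$. Then $\sqrt\gamma\approx0.671$.

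As the tissue, use a periodic square with $r/n=1/2$, close to the default $456/900$. Here $\sum\bar a_k=1$. The top eigenvalue has multiplicity four and equals $b(z)^2$ at $\|z\|=\sqrt{2\pi}$, which is about $0.1563$. In (1), $e_4(\rho)=x^2/(2+2x)$ with $(1+x)e^{-x}=\rho$.

| $p$ | List | Bounds on the limit of $\theta_1-1$ | Spurious component |
|---|---|---|---|
| 3,000 | pure noise | $[0.20,\ 0.47]$ | no |
| 10,000 | pure noise | $[0.70,\ 2.25]$ | yes |
| 30,000 | pure noise | $[1.11,\ 4.09]$ | yes, with $\omega\ge0.45$ |
| 30,000 | 95% relevant genes | $[0,\ 0.47]$ | no |

The last row refers to the residuals in Theorem 4. The upper bounds hold for every geometry that satisfies Condition 2.

## 6 Discussion

Contiguous and reproducible clusters can arise from noise even when the clustering ignores the coordinates. At realistic sizes, the risk comes from fixed-length lists that consist mostly of null genes. These results do not suggest that the anatomical domains found by Wang et al. (2026) are artefacts. They give a further reason to cut the list by FDR, as that analysis does.

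The results have limits. Genes are independent, and $s$ is proportional to $n$. Theorem 3 is proved only for Gaussian noise. Corollary 3 concerns grids without boundary: if a boundary pushes $\bar a_1$ above the support of $\nu$, Theorem 3 gives a finite $\kappa_c$ in two dimensions too. Theorem 4 uses a deterministic list length and does not analyze the random knockoff threshold.

## Appendix

Constants $C$ may change from line to line. Since $\hat\rho$ has a $\mathrm{Beta}(s+1,p-s)$ law, $\hat\rho p/s\to1$. It therefore suffices to condition on $\hat\rho=\rho_n$, for an arbitrary sequence with $\rho_np/s\to1$. Then $\Sigma$ is non-random and the kept genes are independent and identically distributed.

### A Proof of Proposition 1

This is the linearization familiar from deterministic annealing (Rose et al., 1990). Put $z_i=x_i-\bar x$ and $d_k=\mu_k-\bar x$. Let $v$ and $v'$ be the value and derivative of $V(\cdot\,;\hat\phi)$ at $\bar x$, so that $g=\hat\sigma^2/v$. If $d_k=O(h)$, then
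$$\frac{f(x_i;\mu_k)}{f(x_i;\bar x)}=1+\frac{d_kz_i}v+\frac{d_k^2}{2v^2}(z_i^2-v-z_iv')+O(h^3).$$
The updates preserve $\sum\alpha_kd_k=0$, so $w_{ki}=\alpha_k(1+d_kz_i/v)+O(h^2)$. One update changes $\alpha_k$ by $O(h^2)$ and replaces $d_k$ by $gd_k+O(h^2)$.

After $T$ updates, $\sum\alpha_kd_k^2=h^2\hat\sigma^2g^{2T}+O(h^3)$. The same expansion gives
$$\mathrm{MM}=n\,\frac{\hat\sigma^2-v}{v^2}\sum_k\alpha_kd_k^2+O(h^3),$$
which is the claim. ∎

### B Concentration after screening

Call a sequence of random vectors $y\in\mathbb R^n$ *regular* if there are constants $C$ and $\delta\in(0,1/4]$ such that, for large $n$, $\|y\|^2\le Cn$ and
$$\mathbb P\big(|y^\top My-\operatorname{tr}M|>Cn^{1-\delta}\|M\|\big)\le n^{-2}\tag{2}$$
for every non-random symmetric $M$.

Let $\Sigma=\mathbb Eyy^\top$. Taking expectations in (2) bounds $|\operatorname{tr}M(\Sigma-I)|$ by $Cn^{1-\delta}\|M\|$. This, and (2) with $M=vv^\top$, give
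$$\|\Sigma-I\|_*\le Cn^{1-\delta},\qquad \mathbb E\langle v,y\rangle^4\le C(1+n^{1-\delta}v^\top\Sigma v)\quad\text{for }\|v\|=1.\tag{3}$$
If $D$ is non-random and symmetric, with $\|D\|\le C$ and $\|D^2-I\|_*\le Cn^{1-\delta'}$ for some $\delta'>0$, then $Dy$ is regular too. To see this, apply (2) to $DMD$.

**Lemma 1.** *Under Condition 1, a kept gene is regular.*

*Proof.* Let $\|M\|\le1$, and condition on the gene's distribution. Under (a), Lemma B.26 of Bai and Silverstein (2010) gives
$$\mathbb E|\xi^\top M\xi-\operatorname{tr}M|^{q/2}\le C\{(\operatorname{tr}M^2)^{q/4}+\operatorname{tr}|M|^{q/2}\}\le Cn^{q/4}.$$
Under (b), the Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability of a deviation $n^{1-\delta}$ by $2\exp(-n^{1-2\delta}/C)$. In both cases, for small $\delta$,
$$\mathbb P(|\xi^\top M\xi-\operatorname{tr}M|>n^{1-\delta})=o\{1/(np)\}.$$

Apply this to $\Pi M\Pi$ and to $\Pi$. Since $y^\top My=n\,\xi^\top\Pi M\Pi\xi/\xi^\top\Pi\xi$, an unscreened gene satisfies (2) with probability bound $o\{1/(np)\}$. Conditioning on $U<\rho_n$ multiplies probabilities by at most $1/\rho_n=O(p/n)$. ∎

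### C Proof of Theorem 1

We prove the theorem for $s$ independent copies $y_1,\dots,y_s$ of any regular vector.

The main lemma adds the vectors one at a time beneath a moving barrier, as in Batson et al. (2012), Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018). Our barrier is a matrix that follows a deterministic path, in the spirit of the method of characteristics (von Soosten and Warzel, 2019). A high power of the resolvent keeps the spectrum away from it.

**Lemma 2.** *Fix $\theta>\max(\theta_c,\limsup\|\Sigma\|)$. Put $\tau=1+(n/s)/(\theta-1)$ and $\lambda=\tau\theta$, so that $\lambda\to\Lambda(\theta)$. With probability tending to one, $\hat\Sigma\prec\lambda I$. Moreover, for non-random unit vectors $v$,*
$$\frac1s\operatorname{tr}(\lambda I-\hat\Sigma)^{-1}=1-\frac1\tau+o_P(1),\qquad v^\top(\lambda I-\hat\Sigma)^{-1}v=\frac1\tau v^\top(\theta I-\Sigma)^{-1}v+o_P(1).$$

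*Proof.* Let $\epsilon=\delta/10$. For $0\le t\le s$, define
$$H_t=\tau(\theta I-\Sigma)+\frac1s\sum_{j\le t}(\tau\Sigma-y_jy_j^\top),$$
so that $H_s=\lambda I-\hat\Sigma$. When $H_t\succ0$, put
$$G_t=H_t^{-1},\qquad \alpha_t=\frac{\operatorname{tr}G_t}s-\Big(1-\frac1\tau\Big),\qquad b_t=\frac{\tau^2\operatorname{tr}G_t^2}s .$$
We have $\|G_0\|\le C$. By (3), $G_0$ differs from $I/\{\tau(\theta-1)\}$ by $O(n^{1-\delta})$ in trace norm. Hence $\alpha_0=O(n^{-\delta})$ and $b_0\to b_*:=\gamma/(\theta-1)^2<1$.

Call time $t$ *good* if
$$H_t\succ0,\qquad\|G_t\|\le n^\epsilon,\qquad|\alpha_t|\le n^{-5\epsilon},\qquad b_t\le1+\frac{b_*}{1-b_*}.$$
At a good time $t<s$, write $G=(H_t+\tau\Sigma/s)^{-1}\preceq G_t$ and $y=y_{t+1}$. Call the next step *typical* if the deviation in (2) occurs for none of $M=G,G^2,G^3$.

Say that $t$ is *reached* if all earlier times were good and the steps from them were typical. The probability of an atypical step from some reached good time is at most $3s/n^2$. All error terms below are uniform in $t$.

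*Step 1: one typical step.* The resolvent identity gives, in operator norm,
$$G=G_t-\frac\tau sG_t\Sigma G_t+O(n^{3\epsilon-2}).$$
Together with (2) and (3), this shows that for $l=1,2,3$ the numbers
$$y^\top G^ly/s,\qquad \operatorname{tr}G_t^l/s,\qquad \operatorname{tr}(\Sigma G_t^l)/s$$
differ by $O(n^{-7\epsilon})$. In particular,
$$y^\top Gy/s=1-1/\tau+\alpha_t+O(n^{-7\epsilon})<1,$$
so $H_{t+1}\succ0$. By the Sherman–Morrison formula,
$$G_{t+1}=G+ww^\top,\qquad w=\sqrt{\tilde\tau/s}\;Gy,\qquad \tilde\tau=\frac1{1-y^\top Gy/s}=\tau+O(|\alpha_t|+n^{-7\epsilon}).$$
Also, $\|w\|^2=\tilde\tau b_t/\tau^2+O(n^{-7\epsilon})\le C$.

*Step 2: the first two traces.* Step 1 gives
$$\operatorname{tr}G_{t+1}-\operatorname{tr}G_t=(\tilde\tau-\tau)b_t/\tau^2+O(n^{-7\epsilon}).$$
Thus $|\alpha_{t+1}-\alpha_t|\le C(|\alpha_t|+n^{-7\epsilon})/s$. By Gronwall's inequality, $|\alpha_t|\le Cn^{-7\epsilon}$ at every reached time.

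Similarly,
$$\operatorname{tr}G_{t+1}^2-\operatorname{tr}G_t^2=-\frac{2\tau}s\operatorname{tr}(\Sigma G_t^3)+\frac{2\tilde\tau}sy^\top G^3y+\|w\|^4+o(1).$$
The first two terms cancel up to $O(n^{-4\epsilon})$, because $\operatorname{tr}G_t^3/s\le Cn^\epsilon$. Hence
$$b_{t+1}-b_t=\{b_t^2+o(1)\}/s .$$
This is an Euler scheme for $b'=b^2$ on $[0,1]$, whose solution is $b_*/(1-b_*x)$. Gronwall's inequality gives $b_t\le b_*/(1-b_*)+o(1)$ at every reached time.

For large $n$, a reached time can therefore fail to be good only through $\|G_t\|>n^\epsilon$.

*Step 3: the norm.* Fix an integer $k\ge2/\epsilon$ and put $\Phi_t=n+\operatorname{tr}G_t^k$. Convexity of $H\mapsto\operatorname{tr}H^{-k}$ gives
$$\operatorname{tr}G^k\le\operatorname{tr}G_t^k-\frac{k\tau}s\operatorname{tr}(\Sigma G^{k+1}).\tag{4}$$

Expand $\operatorname{tr}(G+ww^\top)^k$. The terms with one factor $ww^\top$ sum to $k\tilde\tau\,y^\top G^{k+1}y/s$. A term with $l\ge2$ such factors equals $\prod_{i=1}^lw^\top G^{j_i}w$, where $\sum j_i=k-l$. By Hölder's inequality for the spectral measure of $G$ in the direction $w$, it is at most
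$$\|w\|^{2(l-1)}\,w^\top G^{k-l}w\le\frac Cs\,y^\top(I+G^k)y .$$
In a typical step, therefore,
$$\Phi_{t+1}\le n+\operatorname{tr}G^k+\frac{k(\tau+Cn^{-5\epsilon})}s\,y^\top G^{k+1}y+\frac Cs\,y^\top(I+G^k)y .$$

The right side is nonnegative for every $y$. By (4) and $\|G\|\le n^\epsilon$, its conditional expectation is at most $(1+C/s)\Phi_t$. So
$$(1+C/s)^{-t}\,\Phi_t\,1\{t\text{ reached}\}$$
is a nonnegative supermartingale that starts at $O(n)$. By the maximal inequality, the probability that $\Phi_t\ge n^2$ at some reached time is $O(1/n)$.

Since $\|G_t\|>n^\epsilon$ forces $\Phi_t\ge n^2$, time $s$ is reached and good with probability tending to one. This proves $\hat\Sigma\prec\lambda I$ and the trace formula.

*Step 4: a fixed direction.* At reached good times $t<s$, put $X_t=(v^\top Gy)^2$ and $\bar X_t=v^\top G\Sigma Gv$. Set both to zero at other times. When $s$ is reached, Step 1 gives
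$$v^\top(G_s-G_0)v=\frac\tau s\sum_t(X_t-\bar X_t)+O(n^{-5\epsilon})\,\frac1s\sum_tX_t+o(1).$$
The differences $X_t-\bar X_t$ are martingale increments, so by (3) the first term has variance $O(n^{4\epsilon-\delta})$. The second term is $O_P(n^{-3\epsilon})$. ∎

**Proof of (a).** Pass to a subsequence along which $\theta_k\to\theta\in[0,\infty]$. For $c\ge\theta_c$, let $D_c$ be the function $x\mapsto\min(1,\sqrt{c/x})$ applied to $\Sigma$. By (3), $\Sigma$ has $O(n^{1-\delta})$ eigenvalues above $c$. So $D_cy$ is regular, with population eigenvalues $\min(\theta_l,c)$.

*Upper bound.* Projecting out the top $k-1$ eigenvectors of $\Sigma$ preserves regularity. By the Courant–Fischer theorem, this reduces the bound to $k=1$. If $\theta<\infty$, Lemma 2 gives it. If $\theta=\infty$, then
$$\hat\lambda_1\le\|D_c^{-1}\|^2\,\|D_c\hat\Sigma D_c\|\le(\theta_1/c)\{\Lambda(c)+o_P(1)\},$$
and $\Lambda(c)/c\to1$ as $c\to\infty$.

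*Lower bound.* Let $v_1,\dots,v_k$ be the top eigenvectors of $\Sigma$. Suppose first that $\theta=\infty$. By (3) and Chebyshev's inequality, the sample second-moment matrix of $(\theta_l^{-1/2}\langle v_l,y\rangle)_{l\le k}$ tends to $I_k$. Hence $\hat\lambda_k\ge\theta_k\{1-o_P(1)\}$.

If $\theta<\infty$, replace $y$ by $D_cy$ with $c=\max(\theta_k,\theta_c)$. This contraction cannot increase $\hat\lambda_k$, and it makes $\|\Sigma\|$ bounded. There are two cases.

- *Case $\theta\le\theta_c$.* By Lemma 2, the Stieltjes transform $n^{-1}\operatorname{tr}(\lambda I-\hat\Sigma)^{-1}$ converges on a half-line to the solution of $g^{-1}=\lambda-(1-\gamma g)^{-1}$ that vanishes at infinity. The spectral distribution therefore tends to the Marchenko–Pastur law, whose upper edge is $\theta_c^2$. So $\hat\lambda_k\ge\theta_c^2-o_P(1)$.

- *Case $\theta>\theta_c$.* The top $k$ population eigenvalues now all tend to $\theta$. Apply Lemma 2 at $\theta'>\theta$, with corresponding $\tau'$ and $\lambda'$. By polarization, the compression of $(\lambda'I-\hat\Sigma)^{-1}$ to $v_1,\dots,v_k$ is $I_k/\{\tau'(\theta'-\theta)\}+o_P(1)$. Courant–Fischer gives $\lambda'-\hat\lambda_k\le\tau'(\theta'-\theta)+o_P(1)$. Let $\theta'\downarrow\theta$.

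**Proof of (b) and (c).** We recover the eigenvectors by perturbing the eigenvalues, a standard device. For low-trace $M$ and $|t|<1$, put $D=(I+tM)^{1/2}$. Then $Dy$ is regular, so (a) applies to it.

Write $\hat\Sigma=YY^\top$, with $Y$ of size $n\times s$. Apply Ky Fan's maximum principle to $Y^\top D^2Y$ and the orthonormal vectors $Y^\top\hat u_l/\hat\lambda_l^{1/2}$. This gives
$$\sum_{l\le k}\hat\lambda_l(1+t\,\hat u_l^\top M\hat u_l)\le k\|D\hat\Sigma D\|=k\,\Lambda(\|D\Sigma D\|)\{1+o_P(1)\}.\tag{5}$$

For (b), take $t>0$. Since $\hat\lambda_l\to\Lambda(\theta_c)$, (5) yields
$$\sum_{l\le k}\hat u_l^\top M\hat u_l\le\frac kt\Big\{\frac{\Lambda((1+t)\theta_c)}{\Lambda(\theta_c)}-1\Big\}+o_P(1).$$
Let $t\downarrow0$ and use $\Lambda'(\theta_c)=0$.

For (c), $P$ is low-trace by (3). With $M=P$ and $|t|<\eta$, we have $\|D\Sigma D\|=(1+t)\theta_1$. So (5) with $k=1$ gives
$$t\|P\hat u_1\|^2\le t\,\omega(\theta)+O(t^2)+o_P(1).$$
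Using both signs of $t$ proves the first limit.

Now replace $M$ by $(I-P)M(I-P)$ and take $t=\eta$. Since $(1+\eta)(1-\eta)<1$, we have $\|D\Sigma D\|=\theta_1$. Then (5) gives the second limit. ∎

### D Proofs of Theorem 2 and Corollary 2

Size-biasing turns $\chi^2_1$ into $\chi^2_3$. With an independent $\chi_2^2$, this gives
$$\vartheta_k=\mathbb P(Q_\infty+\bar a_k\chi_2^2>t)/\rho .$$
So $\vartheta_k$ is a strictly increasing function of $\bar a_k$, it equals $1$ when $\bar a_k=0$, and $\vartheta_k\to1$ as $k\to\infty$.

The matrix $\Sigma-\Pi-\Delta_\rho$ annihilates $\mathbf 1$. It suffices to take unit vectors $v\perp\mathbf 1$, pass to a subsequence with $\langle v,\psi_k\rangle\to v_k$ for all $k$, and prove
$$v^\top\Sigma v\to1+\sum_kv_k^2(\vartheta_k-1).\tag{6}$$

For an unscreened gene, $\langle v,\xi\rangle$ has bounded fourth moment. So does $\langle v,y\rangle$, because $\mathbb P(\|\Pi\xi\|^2<n/2)\le n^{-2}$. As $\|\Pi\xi\|^2/n\to1$, we get
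$$\mathbb E|\langle v,y\rangle^2-\langle v,\xi\rangle^2|\to0,\qquad Q-\xi^\top A\xi\to0 .$$

Fix $K$ with $\bar a_K>0$. For $k\le K$, the identity $\psi_k=L^\top L\psi_k/a_k$ and the bound $|L_{il}|\le1/r$ give
$$\|\psi_k\|_\infty\le\frac{\sqrt n}{r\sqrt{a_k}}\to0 .$$
Let $w=\sum_{k\le K}u_k\psi_k$, with fixed $u_k$, and let $\phi_\xi$ be the characteristic function of $\xi_1$. Given the gene's distribution, independence gives
$$\mathbb E[\xi\xi^\top e^{\mathrm iw^\top\xi}]=\Big\{\prod_i\phi_\xi(w_i)\Big\}(D-cc^\top).$$
Here $c_i=\phi_\xi'(w_i)/\phi_\xi(w_i)=-w_i+O(w_i^2)$, and $D$ is diagonal with entries $1+O(|w_i|)$. In operator norm, uniformly over the distributions, the right side equals
$$e^{-\|w\|^2/2}(I-ww^\top)+o(1).$$

Apply Lévy's continuity theorem. Under $\mathbb P$, the vector $(\langle\psi_k,\xi\rangle)_{k\le K}$ tends to a standard normal vector. Under the probability measure $\langle v,\xi\rangle^2d\mathbb P$, it tends to the law with density
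$$1+\Big(\sum_{k\le K}v_kz_k\Big)^2-\sum_{k\le K}v_k^2$$
relative to the standard normal law.

The rest of $\xi^\top A\xi-m$ has mean zero and variance at most $Cma_{K+1}$. It becomes negligible as $K$ exhausts the indices with $\bar a_k>0$. This holds under both measures, since $\langle v,\xi\rangle^2$ is bounded in $L^2$.

The law of $Q_\infty$ is continuous, with support $[0,\infty)$. Hence the screening threshold minus $m$ tends to $t-\sum\bar a_k$, and
$$\rho\,v^\top\Sigma v\to\mathbb E\Big[1+\Big(\sum_kv_kZ_k\Big)^2-\sum_kv_k^2\,;\ Q_\infty>t\Big].$$
Cross terms vanish by sign symmetry, which proves (6).

The eigenvalue limits follow from Theorem 1(a). If $\vartheta_1\le\theta_c$, Theorem 1(b) with $M=A/a_1$ gives $\mathcal C\to0$. Otherwise, the gap $\vartheta_\ell>\vartheta_{\ell+1}$ implies $\|P-\sum_{k\le\ell}\psi_k\psi_k^\top\|\to0$ for small $\eta$. Theorem 1(c) then gives $\mathcal C\to\bar a_1\omega(\vartheta_1)$.

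Among events of probability $\rho$, a variable has its largest conditional mean on its own upper tail. For $Z_1^2$, this is the upper bound in (1). For $Q_\infty$, comparison with the upper tail of $Z_1^2+\dots+Z_\ell^2$ gives
$$(\vartheta_1-1)\sum_k\bar a_k\ge\mathbb E[Q_\infty\mid Q_\infty>t]-\mathbb EQ_\infty\ge\ell\bar a_1e_\ell(\rho).$$
This proves Theorem 2.

For Corollary 2, the first limit follows from Theorem 1 with $\ell=1$. For the second, condition on $\hat u_1'$ and take $M=\hat u_1'\hat u_1'^\top$. This gives
$$\langle\hat u_1,\hat u_1'\rangle=\langle\hat u_1,\psi_1\rangle\langle\psi_1,\hat u_1'\rangle+o_P(1).$$
Finally, choose the sign of $\hat u_1$ so that $\|\hat u_1-\psi_1\|^2\to2(1-\sqrt\omega)$. Each mismatched spot with $|\psi_{1i}|>\eta/\sqrt n$ contributes at least $\eta^2/n$ to this quantity. ∎

### E Proofs of Theorem 3 and Corollary 3

Write $y=\sqrt n\,Z/\|Z\|$, with $Z=\sum_{k<n}Z_k\psi_k$. Then $\{Q>t\}=\{W>0\}$, where
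$$W=\sum_kc_kZ_k^2,\qquad c_k=a_k-t/n .$$
By sign symmetry, $\Sigma$ is diagonal in the basis $(\psi_k)$. Size-biasing, and the independence of $\|Z\|$ from $Z/\|Z\|$, give
$$\theta_k=\frac n{n-1}\cdot\frac{\mathbb P(W+c_k\chi_2^2>0)}{\mathbb P(W>0)}.\tag{7}$$

*Step 1: exponential tilting.* Fix $u_0<1/\bar a_1$ and let $0\le u\le u_0$. Under the law $\mathbb P_u\propto e^{uW/2}\,\mathbb P$, the variable $W$ is distributed as $\sum\tilde c_kZ_k^2$, with $\tilde c_k=c_k/(1-uc_k)$.

Put $x(u)=\int(1-ua)^{-1}\nu(da)$, a strictly increasing function. Since $\sum a_k=m=o(n)$, for $t=O(m)$ we have
$$\mathbb E_uW=m\,x(u)-t+o(m),\qquad \log\mathbb Ee^{uW/2}=-\frac m2\int\log(1-ua)\frac{\nu(da)}a-\frac{ut}2+o(m),\tag{8}$$
uniformly in $u$.

Let $t(u)$ be the threshold at which $\mathbb E_uW=0$. It is continuous and increasing in $u$, and $t(u)=m\,x(u)+o(m)$. At this threshold, $\log\mathbb Ee^{uW/2}=-m\,\mathcal E(u)+o(m)$.

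At $t=t(u)$, the weights satisfy $|\tilde c_k|\le C_0$. Also $\sigma^2:=2\sum\tilde c_k^2\asymp m$, because $\nu\ne\delta_0$. For large $n$, the characteristic function of $W/\sigma$ under $\mathbb P_u$ has modulus
$$\prod_k\Big(1+\frac{4\tilde c_k^2z^2}{\sigma^2}\Big)^{-1/4}\le\Big(1+\frac{4C_0^2z^2}{\sigma^2}\Big)^{-\sigma^2/(8C_0^2)}\le\frac1{1+z^2/2}.$$
By the central limit theorem and Fourier inversion, the density of $W/\sigma$ tends uniformly, and hence also in $L^1$, to the normal density $\varphi$. Therefore, along every sequence in $[0,u_0]$,
$$\mathbb E_u[e^{-uW/2};W>0]\sim\int_0^\infty e^{-u\sigma z/2}\varphi(z)\,dz\asymp\frac1{1+u\sigma}.$$

The same asymptotic formula holds for $W+c_k\chi_2^2$, along any sequence of indices $k$. Its moment generating function has the extra factor $(1-uc_k)^{-1}$. Undoing the tilt gives, uniformly in $k$ and $u\le u_0$,
$$\mathbb P\{Q>t(u)\}=e^{-m\mathcal E(u)+o(m)},\qquad\theta_k=\frac{1+o(1)}{1-ua_k}.\tag{9}$$
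Also, $\mathbb P\{Q>t(0)\}\to1/2$.

*Step 2: $\kappa<\kappa_c$.* Let $t_n$ be the screening threshold, so that $\mathbb P(Q>t_n)=\rho_n\to0$. Choose $u_0$ with $\mathcal E(u_0)>\kappa$. For large $n$, $t_n=t(u_n)$ for some $u_n\in[0,u_0]$. By (9), $u_n\to\mathcal E^{-1}(\kappa)$, and $\theta_1$ has the stated limit.

*Step 3: $\kappa\ge\kappa_c$.* The Chernoff bound and (8) give $t_n=O(m)$. Fix $u<u'<1/\bar a_1$. Since $\mathcal E(u')<\kappa$, (9) gives $t_n>t(u')$ for large $n$. At $t=t_n$, by (8), $\mathbb E_uW\le-2c_0m$ for some $c_0>0$. The standard deviation of $W$ under $\mathbb P_u$ is $O(\sqrt m)$.

A linear combination of independent chi-squared variables is self-decomposable, and self-decomposable laws are unimodal (Yamazato, 1978). A mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean (Johnson and Rogers, 1951). The tilted density of $W$ is therefore nonincreasing on $[-c_0m,\infty)$. It follows that
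$$\mathbb P(W>-z)\ge e^{uz/2}\,\mathbb P(W>0),\qquad0\le z\le c_0m .$$
By (7), $\liminf\theta_1\ge(1-u\bar a_1)^{-1}$. Letting $u\uparrow1/\bar a_1$ gives $\theta_1\to\infty$.

*Step 4: coherence.* If $\theta\le\theta_c$, use Theorem 1(b). Otherwise fix $\eta'\in(0,1)$. We claim that, for small $\eta$ and large $n$, the range of $P$ is spanned by vectors $\psi_k$ with $a_k\ge(1-\eta')a_1$. When $\kappa<\kappa_c$, this follows from (9).

When $\kappa\ge\kappa_c$, let $\bar F$ be the survival function of $\chi_1^2$. It is log-convex on $[0,\infty)$, so $\bar F(z+z')\ge\bar F(z)\bar F(z')$ for $z\ge0$ and all real $z'$. Conditioning on $Z_2,Z_3,\dots$ gives
$$\mathbb P(W>0)\ge\mathbb P(W>-z)\,\bar F(z/c_1).$$
If $a_k<(1-\eta')a_1$, then (7) yields
$$\theta_k\le2\,\mathbb E\big[1/\bar F\{(1-\eta')\chi_2^2\}\big]<\infty .$$
Since $\theta_1\to\infty$, the claim follows.

By Theorem 1(c), $\mathcal C$ lies between $(1-\eta')\bar a_1\omega(\theta)$ and $\bar a_1\omega(\theta)$, up to $o_P(1)$. Letting $\eta'\downarrow0$ proves Theorem 3. ∎

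**Proof of Corollary 3.** Let $h$ be the radius of the neighborhoods, so that $h\to\infty$ and $h/N\to0$. The eigenvalues of $A$ on $\mathbf 1^\perp$ are
$$\Big\{\frac1r\sum_{x\in\mathfrak N(0)}\cos(2\pi k\cdot x/N)\Big\}^2,\qquad k\ne0 .$$
They are at most $1$. They equal $b(z)^2+o(1)$ at $z=2\pi hk/N$, uniformly for bounded $z$. Hence $a_1\to1$.

The points $z$ form a grid whose cell volume is asymptotic to $(2\pi)^d/(|B|m)$. By Plancherel's theorem, $|B|(2\pi)^{-d}b(z)^2dz$ has total mass one, so no mass escapes to large $z$. Thus $\nu$ is the image of this measure under $b^2$, which gives the formula for $\mathcal E$.

Finally, $1-b(z)^2\asymp\min(\|z\|^2,1)$. At $u=1$, the integrand is of order $\|z\|^{-2}$ near the origin and is $O(b^2)$ away from it. It is integrable exactly when $d\ge3$, and monotone convergence finishes the proof. ∎

### F Proof of Theorem 4

For a relevant gene,
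$$Ry=\frac{\sqrt n\,R\xi}{\|\mu+\Pi\xi\|},\qquad \|\mu+\Pi\xi\|=\|\Pi\xi\|+O(n^{1/4}).$$
Since $I-R$ has bounded rank, the proof of Lemma 1 shows that $Ry$ is regular for a kept gene. So Appendix C applies.

We have $\mathbb E\|L\xi\|^2=m=O(1)$. Hence $Q\to\infty$ for relevant genes, while $Q$ is tight for null genes. As $\rho>\rho_1$, the threshold stays bounded. A relevant gene is therefore kept with probability tending to one, and a null gene with probability tending to $(\rho-\rho_1)/(1-\rho_1)=\rho_0$. The null fraction of the list tends to $q_0$.

By the fourth-moment bounds of Appendix D, the second-moment matrix of $Ry$ for a kept relevant gene is $R+o(1)$ in operator norm. By Theorem 2, for a kept null gene it is $R+R\Delta_{\rho_0}R+o(1)$. The mixture is $R+q_0R\Delta_{\rho_0}R+o(1)$, whose top eigenvalue is as stated. ∎
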